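\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ch}{\mathcal{N}}
\newcommand{\Cnc}{\mathbb{C}_{\text{n-c}}}
\newcommand{\Cl}{\mathbb{C}_{\ell}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hX}{\hat{X}}

\title{The Price of Causality in Entanglement-Assisted Communication with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider entanglement-assisted communication over a finite-dimensional quantum channel governed by an i.i.d.\ classical parameter with at most $N$ values, where the encoder sees the parameter sequence $\ell$ steps ahead. We determine the largest possible loss of capacity relative to non-causal side information, up to absolute constant factors. For all $N\geq4$ and $\ell\geq0$, it is of order $\big(\log^2 N\cdot\log(nN)/n^2\big)^{1/3}$, where $n=\ell+1$. In particular, the causal and non-causal capacities can differ by a constant fraction of $\log N$, and for a fixed channel the loss can decay as slowly as $(\log\ell)^{1/3}\ell^{-2/3}$. For classical channels without entanglement, the corresponding losses are $O(\log\log N)$ and $O(\ell^{-1}\log\ell)$, by the strong functional representation lemma. Our direct part is a quantum counterpart of that reduction from non-causal to causal coding, with no dependence on the dimensions of the quantum systems. Our converse shows that its cube-root redundancy cannot be improved.
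\end{abstract}

\begin{IEEEkeywords}
Quantum information, channel capacity, state information, look-ahead, entanglement assistance, functional representation.
\end{IEEEkeywords}

\section{Introduction}
The value of channel side information (CSI) to a transmitter depends on when it arrives. Consider a classical channel $p_{Y|X,S}$ with an i.i.d.\ parameter $S$. If the encoder knows the entire parameter sequence in advance, the capacity is \cite{GP}
\begin{align}
\max_{p_{U,X|S}}\,[I(U;Y)-I(U;S)]\,.
\end{align}
If it learns each parameter only at the time of transmission, the maximum is restricted to $U$ independent of $S$ \cite{Shannon}. Between these lies the encoder that sees $\ell$ parameters ahead \cite{WE}.

Classically, the price of causality is small. The strong functional representation lemma of Li and El Gamal \cite{LE}, which builds on \cite{HJMR}, turns $n$ copies of any $U$ into a variable $Z$ that is independent of $S^n$ and satisfies
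\begin{align}
I(Z;Y^n)\geq n[I(U;Y)-I(U;S)]-\log(nI(U;S)+1)-4\,. \label{eq:LE}
\end{align}
If $S$ takes $N$ values, the causal and non-causal capacities therefore differ by at most $\log\log N+O(1)$. For a fixed channel, look-ahead $\ell$ loses $O(\ell^{-1}\log\ell)$.

For quantum channels with entanglement assistance, Dupuis \cite{Dupuis} determined the capacity with non-causal CSI, and Pereg \cite{Pereg} determined it with causal CSI. Both formulas have the classical form, with a quantum system in place of $U$. Their auxiliary systems come with no dimension bound, which makes them hard to evaluate or compare. More recently, Yao and Jafar showed that entanglement can increase the capacity of a classical channel with causal CSI \cite{YJ1}, and that with non-signaling assistance the causal and non-causal capacities of a classical channel coincide \cite{YJ2}. To our knowledge, it was not known how far apart the two entanglement-assisted capacities can be, or how much look-ahead closes the gap.

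In this paper, we answer both questions, up to absolute constant factors, for finite-dimensional channels with a classical i.i.d.\ parameter. Define
\begin{align}
\Phi(n,N)\triangleq\big(n\,\log^2N\,\log(nN)\big)^{1/3}\,. \label{eq:Phi}
\end{align}
We prove that for $N\geq4$, the worst-case loss with look-ahead $\ell=n-1$, over channels with at most $N$ parameter values, is of order $\Phi(n,N)/n$. For $\ell=0$ this is $\log N$, exponentially more than is possible in the classical setting. For fixed $N$, the exponent of convergence is $2/3$ rather than $1$. Thus the two quantum formulas resemble their classical counterparts, but the relation between them is different.

The reason is that a Shannon strategy imitating a binning scheme must adapt the size of the bin to the information density between the auxiliary and the parameter. In the quantum setting, this density is an observable. Measuring it precisely disturbs the entanglement between the auxiliary and the channel input, while measuring it coarsely requires an oversized bin. Our direct part balances these two losses. Our converse gives an explicit channel on which every code, with entanglement of any finite dimension, suffers a loss of the same order.

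\section{Definitions and Related Work}
\subsection{Notation, States, and Information Measures}
Logarithms are natural. The symbols $c,c_0,c_1,\ldots$ denote positive absolute constants, where $c$ may change from line to line. In the appendices, the constants in $O(\cdot)$ are absolute as well. Channels, auxiliary systems, and entanglement resources have finite, but otherwise arbitrary, dimensions. We write $H$, $I$, and $D(\cdot\|\cdot)$ for the quantum entropy, mutual information, and relative entropy, and use their standard properties \cite{Wilde}. The trace distance is $\frac12\|\rho-\sigma\|_1$. We set $\log\rho=0$ on the kernel of $\rho$, so that $\rho^{it}=e^{it\log\rho}$ is unitary. For $T\subseteq[1:n]$, we write $S_T=(S_i)_{i\in T}$.

\subsection{Quantum Channel}
As in \cite{Pereg}, a random-parameter quantum channel $\ch$ consists of a distribution $q$ on a finite set $\mathcal S$ and quantum channels $\ch^{(s)}_{A\to B}$, $s\in\mathcal S$. The parameters are drawn i.i.d.\ from $q$, and given $s^n$, the channel is $\ch^{(s_1)}\otimes\cdots\otimes\ch^{(s_n)}$. We assume without loss of generality that $q(s)>0$ for all $s$.

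An \emph{$n$-letter strategy} is a state
\begin{align}
\theta_{S^nKA^n}=\sum_{s^n}q^n(s^n)\kb{s^n}\otimes\theta^{s^n}_{KA^n}\,,
\end{align}
where $K$ is an auxiliary system. Its value is $R(\theta)\triangleq I(K;B^n)-I(K;S^n)$, evaluated after $A^n$ is sent through the channel. It is a \emph{Shannon strategy} if $K$ is independent of $S^n$, that is, if $\theta_K^{s^n}$ does not depend on $s^n$.

\subsection{Coding}
\begin{definition}
An entanglement-assisted code of length $n'$, rate $R$, and look-ahead $\ell$ consists of a set of $\lceil e^{n'R}\rceil$ messages, a state $\Psi_{T_0T_B}$ shared by Alice and Bob, encoding channels
\begin{align}
\mathcal E^{m,\,s_1,\ldots,s_{\min(i+\ell,n')}}_{T_{i-1}\to A_iT_i}\,,\qquad i\in[1:n']\,,
\end{align}
for each message $m$, and a decoding measurement on $B^{n'}T_B$. The message, the parameters, and the shared state are independent. The capacity $\Cl(\ch)$ is the supremum of the rates at which the probability of error can be made to vanish as $n'\to\infty$.
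\end{definition}
Here $T_i$ is Alice's quantum memory, and $\ell=0$ is causal CSI. If every encoding channel may depend on the entire parameter sequence, the capacity is denoted by $\Cnc(\ch)$.

\subsection{Related Work}
\begin{theorem}[see \cite{Dupuis,Pereg}]\label{th:known}
The capacity $\Cnc(\ch)$ is the supremum of $R(\theta)$ over one-letter strategies, and $\mathbb C_0(\ch)$ is the supremum over one-letter Shannon strategies.
\end{theorem}
We also use the coding theorem for a channel $\mathcal M_{K'\to B}$ without a parameter \cite{BSST}: for every pure state of $KK'$, all rates below $I(K;B)$ are achievable with entanglement assistance.

The closest quantum work that we know of is by Anshu, Garg, Harrow, and Yao \cite{AGHY}. They showed that the expected communication needed to transfer a quantum state with small error can greatly exceed its information cost. This obstructs a direct adaptation of the proof of (\ref{eq:LE}). It does not give a bound on capacity, since a code need not reproduce any prescribed state.

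\section{Information Theoretic Tools}
\subsection{Entropy Bounds}
Let $g(x)=(1+x)\log(1+x)-x\log x$. This function is increasing and concave, it dominates the binary entropy on $[0,1]$, and $g(x)\leq1+\log(1+x)$. It is the largest entropy of a non-negative integer random variable with mean $x$, and of a bosonic mode with mean photon number $x$. By the Alicki--Fannes--Winter inequality \cite{Winter}, two states of $SR$ within trace distance $\delta$ satisfy
\begin{align}
|H(S|R)_\rho-H(S|R)_\sigma|\leq2\delta\log|\mathcal S|+g(\delta)\,. \label{eq:AFW}
\end{align}
A positive integer random variable $W$ satisfies \cite[Appendix B]{LE}
\begin{align}
H(W)\leq\E\log W+\log(1+\E\log W)+1\,. \label{eq:index}
\end{align}

\subsection{A Quantum Test}
The next lemma is an application of Li's construction for quantum hypothesis testing \cite{KeLi}.
\begin{lemma}\label{lem:test}
Let $\tau$ be a state, let $\beta\succeq\tau$ be an operator, and suppose that $\Tr[\tau(\log\tau-\log\beta)]\geq1-\gamma$ for some $\gamma>0$. Then there is a projector $\Pi$ with $\Tr(\Pi\tau)\geq7/8$ and $\Tr(\Pi\beta)\leq e^{8\gamma}$.
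\end{lemma}

\subsection{Approximation on the Boolean Cube}
Write the Fourier expansion of a complex function on $\{\pm1\}^m$ as $f(z)=\sum_{Q\subseteq[1:m]}\hat f(Q)\prod_{i\in Q}z_i$. Let $u_\vartheta(z)=e^{i\vartheta(z_1+\cdots+z_m)}$.
\begin{lemma}\label{lem:cube}
Suppose that $0<\vartheta\leq1/2$ and $\mu\triangleq m\sin^2\vartheta\geq40$, and let $b=\lfloor\mu/10\rfloor+1$. There is a function $f$ with $\|f-u_\vartheta\|_\infty\leq1/16$ such that $\hat f(Q)=0$ for $|Q|<b$, and $|\hat f(Q)|^2\leq2/\binom mb$ for all $Q$.
\end{lemma}
Lemmas~\ref{lem:test} and~\ref{lem:cube} are proved in Appendix~\ref{app:tools}.

\section{Main Results}
\subsection{Look-Ahead at the Encoder}
Recall the function $\Phi$ in (\ref{eq:Phi}).
\begin{theorem}\label{th:main}
There are absolute constants $c_1,c_2>0$ such that the following hold.
\begin{enumerate}
\item For every $N\geq2$, every random-parameter quantum channel $\ch$ with $|\mathcal S|\leq N$, and every $\ell\geq0$,
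\begin{align}
\Cnc(\ch)-\Cl(\ch)\leq c_2\,\frac{\Phi(\ell+1,N)}{\ell+1}\,.
\end{align}
\item For every $N\geq4$, there is a random-parameter quantum channel $\ch$ with $|\mathcal S|\leq N$ such that for every $\ell\geq0$,
\begin{align}
\Cnc(\ch)-\Cl(\ch)\geq c_1\,\frac{\Phi(\ell+1,N)}{\ell+1}\,.
\end{align}
\end{enumerate}
\end{theorem}
Two special cases follow immediately.
\begin{corollary}
Among channels with $|\mathcal S|\leq N$, where $N\geq4$, the supremum of the difference between the non-causal and causal entanglement-assisted capacities is $\Theta(\log N)$.
\end{corollary}
\begin{corollary}
Fix $N\geq4$. The least look-ahead that brings every channel with $|\mathcal S|\leq N$ within $\varepsilon$ of its non-causal entanglement-assisted capacity is $\Theta\big(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)}\big)$ as $\varepsilon\to0$.
\end{corollary}

To prove the theorem, we first pass from a sliding window to blocks. Let $\mathsf C_n(\ch)$ be the supremum of $R(\theta)$ over $n$-letter Shannon strategies, and define
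\begin{align}
G_n(\ch)\triangleq n\,\Cnc(\ch)-\mathsf C_n(\ch)\,.
\end{align}
\begin{lemma}\label{lem:block}
For every channel and $n=\ell+1$,
\begin{align}
0\leq\frac{G_n(\ch)}{2n-1}\leq\Cnc(\ch)-\Cl(\ch)\leq\frac{G_n(\ch)}{n}\,.
\end{align}
\end{lemma}
The proof is given in Appendix~\ref{app:block}. Finite-block bounds for classical channels with look-ahead appear in \cite[Theorem 8]{WE}. Part 1 of Theorem~\ref{th:main} follows from Lemma~\ref{lem:block} and Theorem~\ref{th:direct} below, by taking the supremum over $\omega$. Part 2 follows from Lemma~\ref{lem:block} and Theorem~\ref{th:converse}, with $r=\lfloor\log_2N\rfloor$.

\subsection{From Non-Causal Strategies to Shannon Strategies}
The following is our quantum counterpart of (\ref{eq:LE}).
\begin{theorem}\label{th:direct}
Let $\omega_{SKA}$ be a one-letter strategy with $|\mathcal S|\leq N$, where $N\geq2$, and let $n\geq1$. There is an $n$-letter Shannon strategy $\theta_{S^nZA^n}$ with $\theta_{S^nA^n}=\omega_{SA}^{\otimes n}$ such that, for every family of channels $\ch^{(s)}_{A\to B}$,
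\begin{align}
I(Z;B^n)_\theta\geq n\,[I(K;B)_\omega-I(K;S)_\omega]-c_2\Phi(n,N)\,.
\end{align}
\end{theorem}
The proof is given in Appendix~\ref{app:direct}. It combines a weak measurement with quantum rejection sampling \cite{JRS}, and accounts for the sampling index as in \cite{LE}. Weak measurement of a description length was used for quantum source coding by Hayashi and Matsumoto \cite{HM}. The sine-shaped pointer that we use is familiar from optimal quantum clocks \cite{BDM}.

\subsection{A Channel with the Largest Order of Loss}\label{sub:example}
Fix $r\geq2$, let $\mathcal S=\mathbb F_2^r$, and set
\begin{align}
N=2^r\,,\quad k=2^{\lfloor r/2\rfloor}\,,\quad d=2k-2\,,\quad D=2N/k-1\,.
\end{align}
Let $\mathcal J$ and $\mathcal X$ be the sets of affine subspaces of $\mathbb F_2^r$ with $k$ points and with $k/2$ points, respectively. Each $j\in\mathcal J$ contains exactly $d$ members of $\mathcal X$. Define a distribution $p(j,s,x)$ by drawing $j\in\mathcal J$ uniformly, and then drawing a point $s\in j$ and a member $x\subset j$ of $\mathcal X$ uniformly and independently.

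By affine symmetry, the marginals of $s$ and $x$ are uniform. Moreover, $p(s|x)=1/k$ if $s\in x$, and $p(s|x)=1/(2N-k)$ otherwise. Hence, for a normalizing constant $\alpha$,
\begin{align}
p(x|s)=\begin{cases}\alpha D&s\in x\\ \alpha&s\notin x\,.\end{cases} \label{eq:twolevel}
\end{align}
Also, $p(j|s)$ is uniform over the $\nu=|\mathcal J|k/N$ members of $\mathcal J$ that contain $s$.

The channel $\ch_r$ has a uniform parameter and input $A=XV$, where $X$ has the basis $\{|x\rangle\}_{x\in\mathcal X}$ and $V$ has dimension $D^3$. In each use, it selects one of three modes uniformly at random and tells Bob which. The mode is not part of the parameter, and Alice does not know it.
\begin{enumerate}
\item Bob receives $s$ and the system $X$.
\item The channel measures whether $s\in x$. Bob receives $s$ and a classical symbol $Y$. If $s\in x$, then $Y$ is the outcome of measuring $V$ in its standard basis. Otherwise, $Y$ is an erasure symbol.
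\item The channel applies to $X$ the instrument with Kraus operators $\sum_x\sqrt{p(j|x,s)}\kb x$, $j\in\mathcal J$. Bob receives the outcome $J$ and the post-measurement system $\hX$.
\end{enumerate}
Systems not delivered to Bob are discarded.
\begin{theorem}\label{th:converse}
For every $r\geq2$, we have $\Cnc(\ch_r)=-\log\alpha+\frac13\log(2d)$. Furthermore, there is an absolute constant $c>0$ such that $G_n(\ch_r)\geq c\,\Phi(n,2^r)$ for all $n\geq1$ and $r\geq2$.
\end{theorem}
The proof is given in Appendix~\ref{app:converse}.

\subsection{Discussion}
Each mode of $\ch_r$ has one role. The second makes the two-level distribution (\ref{eq:twolevel}) optimal. The first rewards Alice for keeping $X$ decoupled from whatever she retains. The third rewards her for making the joint state of $\hX$ and the auxiliary independent of $s$, given $j$. In a Shannon strategy, the auxiliary has the same state for all $s$. We show that decoupling then allows a small $s$-dependent phase rotation of $X$ to be imitated by a rotation of the auxiliary that does not depend on $s$, and that this conflicts with the third requirement. The obstruction is related in spirit to the spread of Schmidt coefficients in entanglement transformations \cite{HW}.

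The cube root is due to the auxiliary being quantum. If $K$ is classical, then the rotation in Appendix~\ref{app:direct} leaves $\omega_{SKA}$ unchanged. Taking $w=\pi$ in (\ref{eq:tradeoff}) then gives a logarithmic redundancy, as in (\ref{eq:LE}).

We have not optimized the constants, and part 2 of Theorem~\ref{th:main} is proved only for $N\geq4$. The separation is additive, and we make no claim about the ratio of the capacities. The input and output dimensions of $\ch_r$ are $2^{O(r^2)}$. We do not know whether the same order of loss occurs for classical channels with entanglement assistance, or whether part 1 extends to quantum side information.

\appendices
\section{Proof of Lemmas~\ref{lem:test} and~\ref{lem:cube}}\label{app:tools}
\subsection{Proof of Lemma~\ref{lem:test}}
Take spectral decompositions $\tau=\sum_xa_x\kb{x}$, with $0<a_1\leq a_2\leq\cdots$, and $\beta=\sum_yb_y\kb{y}$. Following \cite{NS}, let $\Lambda$ be a random variable equal to $\log(a_x/b_y)$ with probability $a_x|\langle x|y\rangle|^2$. Then $\E\Lambda\geq1-\gamma$. Also $\E e^{\Lambda}=\Tr(\tau^2\beta^{-1})\leq1$, since $\tau\preceq\beta$. Thus $\E\max(\Lambda,0)\leq1$ and $\E\max(-\Lambda,0)\leq\gamma$, so $\Pr(\Lambda\geq-8\gamma)\geq7/8$.

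Let $P_x$ project onto the span of the vectors $|y\rangle$ with $b_y\leq e^{8\gamma}a_x$, and let $\Pi$ project onto the span of the vectors $P_x|x\rangle$. Then $\langle x|\Pi|x\rangle\geq\|P_x|x\rangle\|^2$, which gives $\Tr(\Pi\tau)\geq\Pr(\Lambda\geq-8\gamma)$. Apply the Gram--Schmidt process to the vectors $P_x|x\rangle$ in increasing order of $x$. The projectors $P_x$ are nested, so the unit vector produced at step $x$, if any, lies in the range of $P_x$. Therefore $\Tr(\Pi\beta)\leq\sum_xe^{8\gamma}a_x=e^{8\gamma}$. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}
Norms and expectations refer to the uniform distribution. Let $a=b-1\leq\mu/10$, and note that $b\leq\mu/5\leq m/20$. Let $\mathcal V$ be the space of functions whose Fourier coefficients are supported on sets with $|Q|\leq a$ or $|Q|\geq m-a$. Each $v\in\mathcal V$ is an orthogonal sum $v_1+z_1\cdots z_m\,v_2$, where $v_1$ and $v_2$ have degree at most $a$. Bonami's lemma \cite[Chapter 9]{OD}, applied to real and imaginary parts, states that $\|v_i\|_4\leq3^{a/2}\|v_i\|_2$. Hence $\|v\|_4\leq\sqrt2\,3^{a/2}\|v\|_2$. H\"older's inequality $\|v\|_2^2\leq\|v\|_1^{2/3}\|v\|_4^{4/3}$ then gives $\|v\|_2\leq2\cdot3^a\|v\|_1$.

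Under the weights $|\hat u_\vartheta(Q)|^2$, the size $|Q|$ is binomial with $m$ trials and success probability $\sin^2\vartheta<1/2$. Thus
\begin{align}
\Pr(|Q|\geq m-a)\leq\Pr(|Q|\leq a)\leq2^a\,\E\,2^{-|Q|}\leq2^ae^{-\mu/2}\,.
\end{align}
By the Cauchy--Schwarz inequality, every $v\in\mathcal V$ satisfies
\begin{align}
|\E(vu_\vartheta)|\leq2\sqrt2\,(3\sqrt2)^ae^{-\mu/4}\|v\|_1\leq3e^{-\mu/10}\|v\|_1\leq\tfrac1{16}\|v\|_1\,.
\end{align}
By the Hahn--Banach theorem, there is a function $u'$ with $\|u'\|_\infty\leq1/16$ and $\E(vu')=\E(vu_\vartheta)$ for all $v\in\mathcal V$. Averaging over permutations of the coordinates, we may take $u'$ to be symmetric. Set $f=u_\vartheta-u'$. Then $\hat f(Q)=0$ unless $b\leq|Q|\leq m-b$. By symmetry and Parseval's identity, $\binom m{|Q|}|\hat f(Q)|^2\leq\|f\|_2^2\leq2$, and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
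\subsection{Achievability Proof}
Let $\theta$ be an $n$-letter Shannon strategy, and let $|\xi\rangle_{KK'}$ purify $\theta_K$. Every $\theta^{s^n}_{KA^n}$ extends $\theta_K$, so it is obtained from $\xi$ by some channel $\mathcal F^{(s^n)}_{K'\to A^n}$. As in \cite{Pereg}, Alice and Bob use an entanglement-assisted code for the virtual channel $\sum_{s^n}q^n(s^n)\ch^{(s^n)}\circ\mathcal F^{(s^n)}$. Each use of the virtual channel occupies a block of $n=\ell+1$ uses of $\ch$, and Alice knows the parameters of a block when it begins. By \cite{BSST}, $\Cl\geq I(K;B^n)_\theta/n$. Hence $\Cl\geq\mathsf C_n/n$.

\subsection{Converse Proof}
For a strategy and a set $T$ of positions, write $R_T[K]=I(K;B_T)-I(K;S_T)$. For disjoint $T$ and $T'$,
\begin{align}
R_{T\cup T'}[K]\leq R_T[KS_{T'}]+R_{T'}[KB_T]\,. \label{eq:split}
\end{align}
Indeed, by the chain rule and the independence of $S_T$ and $S_{T'}$, the right-hand side exceeds the left-hand side by $I(B_T;B_{T'})$. This is the usual step in the Gel'fand--Pinsker converse \cite{GP,Dupuis}. Each term on the right is itself the value of a strategy. Iterating (\ref{eq:split}) shows that every $n$-letter strategy has value at most $n\Cnc$, so $G_n\geq0$.

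Consider a sequence of codes of length $n'$, rate $R$, and look-ahead $\ell$, with vanishing error. Let $K=(M,T_B)$, where $M$ is the uniform message. Then $K$ is independent of $S^{n'}$, and by Fano's inequality and data processing,
\begin{align}
n'R-o(n')\leq I(M;T_BB^{n'})\leq I(K;B^{n'})=R_{[1:n']}[K]\,.
\end{align}
Divide the positions into consecutive intervals of length $\ell+n$. A final incomplete interval contributes a bounded amount. By (\ref{eq:split}), $R_{[1:n']}[K]$ is at most the sum over the intervals $\mathcal I$ of $R_{\mathcal I}[K_{\mathcal I}]$. Here $K_{\mathcal I}$ consists of $K$, the outputs before $\mathcal I$, and the parameters after $\mathcal I$.

Let $T'$ be the first $\ell$ positions of $\mathcal I$ and $T$ the last $n$. The joint state of $K$ and the outputs before $\mathcal I$ does not depend on any parameter in or after $T$. Hence $K_{\mathcal I}S_{T'}$ is independent of $S_T$, and (\ref{eq:split}) yields
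\begin{align}
R_{\mathcal I}[K_{\mathcal I}]\leq R_T[K_{\mathcal I}S_{T'}]+R_{T'}[K_{\mathcal I}B_T]\leq\mathsf C_n+\ell\,\Cnc\,.
\end{align}
Therefore $R\leq\Cnc-G_n/(\ell+n)$, where $\ell+n=2n-1$. \qed

\section{Proof of Theorem~\ref{th:direct}}\label{app:direct}
Let $L=\log N$. For each $s$, let $|\psi_s\rangle_{KA'}$ purify $\omega^s_{KA}$, where $A'$ consists of $A$ and a purifying system. Denote its marginals on $K$ and $A'$ by $\rho_s$ and $\rho'_s$. Let $\sigma=\sum_sq(s)\rho_s$, and restrict $K$ to the support of $\sigma$.

\subsection{The Information Density and Its Rotation}
Define the observable
\begin{align}
h_s=\id_K\otimes\log\rho'_s-\log\sigma\otimes\id_{A'}\,.
\end{align}
Let $h$ be the outcome of drawing $s\sim q$ and measuring $h_s$ on $\psi_s$. Then $\E h=I(K;S)_\omega$. Since $q(s)\rho_s\preceq\sigma$,
\begin{align}
\E e^{h}=\sum_sq(s)\Tr(\rho_s^2\sigma^{-1})\leq N\,,\qquad \E e^{-h}=\sum_sq(s)\Tr(\Pi_s\sigma)\leq1\,,
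\end{align}
where $\Pi_s$ projects onto the support of $\rho_s$. Hence $\Pr(|h|>L+y)\leq2e^{-y}$ for $y\geq0$. As $L\geq\log2$, it follows that
\begin{align}
\E h^2\leq(\E h^4)^{1/2}\leq c_0L^2\,. \label{eq:moments}
\end{align}

For real $t$, let
\begin{align}
|\psi_s(t)\rangle=e^{ith_s}|\psi_s\rangle=(\sigma^{-it}\rho_s^{it}\otimes\id)|\psi_s\rangle\,,
\end{align}
and let $F(t)$ be the mutual information $I(K;B)$ for the strategy defined by these vectors. Given $s$, the rotation is a unitary on $K$, and the average state of $K$ remains $\sigma$. Thus the states of $SA$ and of $K$, as well as $H(KB|S)$, do not depend on $t$. It follows that $F(t)-H(S|KB)_t$ is constant.

We claim that
\begin{align}
\tfrac12[F(t)+F(-t)]\geq F(0)-2\delta_tL-2g(\delta_t)\,,\qquad \delta_t=c_0L^2t^2\,. \label{eq:second}
\end{align}
The equal mixture $\bar\psi_s$ of $\psi_s(t)$ and $\psi_s(-t)$ is
\begin{align}
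\bar\psi_s=\cos(th_s)\kb{\psi_s}\cos(th_s)+\sin(th_s)\kb{\psi_s}\sin(th_s)\,.
\end{align}
Its trace distance $\epsilon_s$ from $\psi_s$ satisfies
\begin{align}
\epsilon_s\leq\|(1-\cos th_s)\psi_s\|+\tfrac12\|\sin(th_s)\psi_s\|^2\leq t^2\langle\psi_s|h_s^4|\psi_s\rangle^{1/2}\,.
\end{align}
By (\ref{eq:moments}), the average of $\epsilon_s$ is at most $\delta_t$. The state $\bar\psi_s$ has rank at most two and an eigenvalue of at least $1-\epsilon_s$, so $H(\bar\psi_s)\leq g(\epsilon_s)$. Let $\Xi$ record the sign in $\pm t$. Then
\begin{align}
H(S|KB\,\Xi)\geq H(S|KB)_{\bar\psi}-I(\Xi;SKB)\geq H(S|KB)_{\bar\psi}-g(\delta_t)\,.
\end{align}
Applying (\ref{eq:AFW}) to the first term proves (\ref{eq:second}).

\subsection{Weak Measurement}
For $\bs=s^n$, let $\Psi_\bs=\bigotimes_i\psi_{s_i}$ and $\mathsf H_\bs=\sum_ih_{s_i}$. Fix $w\geq\pi$. Let $\varphi(x)=\sqrt{2/w}\,\sin(\pi x/w)$ on $[0,w]$, and $\varphi(x)=0$ elsewhere. We use the convention $\varphi(x)=(2\pi)^{-1/2}\int\hat\varphi(t)e^{-itx}dt$. Then $|\hat\varphi|^2$ is an even probability density with second moment $\|\varphi'\|_2^2=\pi^2/w^2$. Define
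\begin{align}
|\Psi_{\bs,u}\rangle=\varphi(u-\mathsf H_\bs)|\Psi_\bs\rangle\,,\qquad u\in\mathbb R\,.
\end{align}
By Plancherel's theorem,
\begin{align}
\Omega^\bs\triangleq\int\kb{\Psi_{\bs,u}}\,du=\int|\hat\varphi(t)|^2\bigotimes_{i=1}^n\kb{\psi_{s_i}(t)}\,dt\,. \label{eq:Omega}
\end{align}
Let $\Omega$ be the $n$-letter strategy defined by these states. Its marginal on $S^nA^n$ is $\omega_{SA}^{\otimes n}$.

The entropy $H(\Omega^\bs)$ equals that of the pointer in the pure state $\int|u\rangle\otimes|\Psi_{\bs,u}\rangle du$. The pointer is in a mixture of translates of $\varphi$ by eigenvalues of $\mathsf H_\bs$. Its position has second moment at most $2\langle\mathsf H_\bs^2\rangle+2w^2$, and its momentum has second moment $\pi^2/w^2\leq1$. Viewed as a bosonic mode, it has mean photon number at most $\langle\mathsf H_\bs^2\rangle+w^2$. By (\ref{eq:moments}), the average of $H(\Omega^\bs)$ is therefore at most $g(c_0n^2L^2+w^2)$.

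By data processing, this average bounds the Holevo information between the variable $t$ in (\ref{eq:Omega}) and $K^nB^n$. The states of $K^n$ and of $B^n$ do not depend on $t$. Hence
\begin{align}
I(K^n;B^n)_\Omega\geq n\int|\hat\varphi(t)|^2F(t)\,dt-O(\log(nL+w))\,. \label{eq:IOmega}
\end{align}

Next, we show that the measurement outcome gives an exact operator bound,
\begin{align}
\Tr_{A'^n}\kb{\Psi_{\bs,u}}\preceq e^u\sigma^{\otimes n}\,. \label{eq:dom}
\end{align}
Let $|\Gamma\rangle$ be obtained from $|\Psi_\bs\rangle$ by replacing each non-zero Schmidt coefficient by $1$. Then $e^{-\mathsf H_\bs/2}|\Psi_\bs\rangle=(\sigma^{\otimes n})^{1/2}|\Gamma\rangle$. Let $\chi(x)=\varphi(x)e^{-x/2}$. Since $\sigma^{\otimes n}$ commutes with $\mathsf H_\bs$,
\begin{align}
(\sigma^{\otimes n})^{-1/2}|\Psi_{\bs,u}\rangle=e^{u/2}\chi(u-\mathsf H_\bs)|\Gamma\rangle
=\frac{e^{u/2}}{\sqrt{2\pi}}\int\hat\chi(t)e^{-itu}e^{it\mathsf H_\bs}|\Gamma\rangle\,dt\,. \label{eq:cocycle}
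\end{align}
Regard vectors of $K^nA'^n$ as matrices. The operator $e^{it\mathsf H_\bs}$ is a product of unitaries on $K^n$ and on $A'^n$, so $e^{it\mathsf H_\bs}|\Gamma\rangle$ has operator norm $1$. Using $\int(t^2+\frac14)^{-1}dt=2\pi$ and the Cauchy--Schwarz inequality,
\begin{align}
\frac{\|\hat\chi\|_1}{\sqrt{2\pi}}\leq\|\chi'+\tfrac12\chi\|_2=\|\varphi'e^{-x/2}\|_2\leq\frac\pi w\leq1\,.
\end{align}
Thus the matrix in (\ref{eq:cocycle}) has operator norm at most $e^{u/2}$, which is (\ref{eq:dom}).

\subsection{Construction of the Shannon Strategy}
Given $\bs$, let $U$ be the outcome $u$ rounded up to an integer, with distribution $P(v|\bs)=\int_{v-1}^v\|\Psi_{\bs,u}\|^2du$. The outcome $u$ is distributed as a measured value of $\mathsf H_\bs$ plus an independent variable with density $\varphi^2$. So $U$ takes finitely many values, and
\begin{align}
\E U\leq nI(K;S)_\omega+\tfrac w2+1\,,\qquad H(U)\leq\log2+g(\E|U|)=O(\log(nL+w))\,. \label{eq:U}
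\end{align}
Let $\Omega^{\bs,v}$ be the normalized state of $K^nA^n$ given $\bs$ and $U=v$, and let $\varrho$ be its marginal on $K^n$. By (\ref{eq:dom}), $\varrho\preceq\lambda\sigma^{\otimes n}$, where $\lambda=e^v/P(v|\bs)$. Hence $\lambda\geq1$, and there is a state $\varrho^c$ with
\begin{align}
\sigma^{\otimes n}=\lambda^{-1}\varrho+(1-\lambda^{-1})\varrho^c\,. \label{eq:reject}
\end{align}

Let $Z=(Z_1,\ldots,Z_M)$ consist of $M$ systems isomorphic to $K^n$. Given $\bs$, draw $v\sim P(\cdot|\bs)$, and then draw a geometric random variable $W\geq1$ with mean $\lambda$. If $W\leq M$, prepare each of $Z_1,\ldots,Z_{W-1}$ in the state $\varrho^c$, the pair $Z_WA^n$ in the state $\Omega^{\bs,v}$, and each remaining $Z_i$ in the state $\sigma^{\otimes n}$. If $W>M$, prepare every $Z_i$ in the state $\varrho^c$, and $A^n$ in the state $\Omega_{A^n}^{\bs,v}$. Let $\theta$ be the resulting state of $S^nZA^n$.

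By (\ref{eq:reject}) and induction on $M$, the state of $Z$ given $(\bs,v)$ is $\sigma^{\otimes nM}$. So $\theta$ is a Shannon strategy, and $\theta_{S^nA^n}=\omega_{SA}^{\otimes n}$.

\subsection{Rate Analysis}
Let $W'=\min(W,M)$. Since $W'$ is classical,
\begin{align}
I(Z;B^n)\geq I(ZW';B^n)-H(W')\geq I(Z_{W'};B^n)-H(W)\,.
\end{align}
The state of $Z_{W'}B^n$ is within trace distance $\Pr(W>M)$ of $\Omega_{K^nB^n}$. By continuity, as in (\ref{eq:AFW}) with the dimension of $K^n$, we can fix $M$ so that $I(Z_{W'};B^n)\geq I(K^n;B^n)_\Omega-1$ for every channel. Furthermore, $\E\log W\leq\E\log\lambda=\E U+H(U|S^n)$. Combining this with (\ref{eq:index}), (\ref{eq:IOmega}), and (\ref{eq:U}),
\begin{align}
I(Z;B^n)_\theta\geq n\int|\hat\varphi(t)|^2F(t)\,dt-nI(K;S)_\omega-\frac w2-O(\log(nL+w))\,. \label{eq:tradeoff}
\end{align}
By (\ref{eq:second}) and the concavity of $g$, the integral is at least $I(K;B)_\omega-2\delta L-2g(\delta)$, where $\delta=c_0\pi^2L^2/w^2$.

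Write $\Phi=\Phi(n,N)\geq L$. Take $w=c\Phi$, with $c$ large enough that $w\geq\pi$ and $\delta\leq1$. Then $\log(1/\delta)=O(1+\log n)$ and $g(\delta)\leq\delta(2+\log(1/\delta))$. Therefore
\begin{align}
n\,[\delta L+g(\delta)]=O\big(nL^2\log(nN)/\Phi^2\big)=O(\Phi)\,.
\end{align}
The last two terms of (\ref{eq:tradeoff}) are also $O(\Phi)$, which completes the proof. \qed

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}
Let $L=\log N$, $C=-\log\alpha+\frac13\log(2d)$, and $p_s=\sum_xp(x|s)\kb x$. From the definitions in Subsection~\ref{sub:example},
\begin{align}
L\geq1\,,\qquad L/2\leq\log D\leq L\,,\qquad k-1\geq\sqrt N/3\,. \label{eq:sizes}
\end{align}

\subsection{Achievability with Non-Causal CSI}
Let $K=\bar X\bar V$. Given $s$, let $\bar XX$ be in the state $\sum_x\sqrt{p(x|s)}|x\rangle|x\rangle$, and let $\bar V$ and $V$ hold the same uniform classical symbol. Write $\eta=H(p_s)=-\log\alpha-\frac12\log D$. The difference $I(K;B)-I(K;S)$ equals $2\eta$ in mode 1, and $\log2+\frac32\log D$ in mode 2. In mode 3, given $j$, the pair $\bar X\hX$ is in the state $d^{-1/2}\sum_{x\subset j}|x\rangle|x\rangle$ regardless of $s$. So the difference is $H(K|S)-H(K|J\hX)=\eta+\log d$. The average of the three is $C$, and thus $\Cnc\geq C$.

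\subsection{Two Sources of Loss}
Consider any $n$-letter strategy $\theta$. Let $\pi_i$ be the probability that measuring $X_i$ gives a subspace containing $S_i$, and let
\begin{align}
a_i=-\E\,\Tr\big(\theta_{X_i}^{S^n}\log p_{S_i}\big)=-\log\alpha-\pi_i\log D\,. \label{eq:ai}
\end{align}
For $T\subseteq[1:n]$, define
\begin{align}
\Delta_1(T)&=H(X_T|KS^n)+\sum_{i\in T}a_i\,,\\
\Delta_2(T)&=|T|\log k-H(S_T|KS_{T^c}J_T\hX_T)\,,
\end{align}
where $\Delta_2(T)$ is evaluated after mode 3 is applied at the positions in $T$. Since $S_i\in J_i$, we have $\Delta_2(T)\geq0$. If $E$ purifies $KX_T$ given $S^n$, then $\Delta_1(T)$ is the average of $D(\theta^{s^n}_{X_TE}\|\bigotimes_{i\in T}p_{s_i}\otimes\theta^{s^n}_E)$. So $\Delta_1(T)\geq0$ as well.

\begin{lemma}\label{lem:loss}
Let $T$ contain each position independently with probability $1/3$. Then $R(\theta)\leq nC-\E[\Delta_1(T)+\Delta_2(T)]$.
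\end{lemma}
\begin{proof}
We begin with a bound for a single use of mode 3. Fix $s$ and a state $\rho_{RX}$, where $R$ is any system, and let $E$ purify it. The complementary channel outputs a classical copy of $J$, so $H(J\hX|R)=H(JE)-H(XE)$. The measurement $X\to J$ maps $p_s$ to the uniform distribution on $\nu$ outcomes. Applying data processing to $D(\rho_{XE}\|p_s\otimes\rho_E)$ gives
\begin{align}
H(J\hX|R)\geq\log\nu+\Tr(\rho_X\log p_s)\,. \label{eq:mode3}
\end{align}

The modes are independent of $KS^n$ and known to Bob, so $R(\theta)$ is the average of its values given the modes. Fix the sets $T_1,T_2,T_3$ of positions in the three modes. The conditional value is
\begin{align}
[H(B^n)-nL]-H(B^n|KS^n)+H(S^n|KB^n)\,. \label{eq:three}
\end{align}
In the three modes, respectively, $H(B_i)-L$ is at most
\begin{align}
a_i\,,\qquad \log2+3\pi_i\log D\,,\qquad \log(\nu d/k)\,.
\end{align}
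Next, apply the chain rule in the order $T_1,T_2,T_3$. The outputs of mode 2 are classical, so (\ref{eq:mode3}) gives
\begin{align}
H(B^n|KS^n)\geq H(X_{T_1}|KS^n)+\sum_{i\in T_3}(\log\nu-a_i)\,.
\end{align}
Finally, $B^n$ contains the parameters outside $T_3$, so $H(S^n|KB^n)\leq|T_3|\log k-\Delta_2(T_3)$. Altogether, (\ref{eq:three}) is at most
\begin{align}
\sum_{i\in T_1}2a_i+\sum_{i\in T_2}(\log2+3\pi_i\log D)+\sum_{i\in T_3}(a_i+\log d)-\Delta_1(T_1)-\Delta_2(T_3)\,.
\end{align}
By (\ref{eq:ai}), the three sums together have expectation $nC$. Both $T_1$ and $T_3$ are distributed as $T$.
\end{proof}
Taking $n=1$ shows that $\Cnc=C$.

\subsection{A Shannon Strategy Cannot Avoid Both Losses}
Now suppose that $\theta$ is a Shannon strategy. Fix $T$ with $m=|T|\geq1$, and let $Z=KS_{T^c}$. We drop $T$ from the notation, so that $s,x,j$ denote $m$-tuples and $p_s=\bigotimes_ip_{s_i}$. The state $\zeta$ of $Z$ does not depend on $s$, and we restrict $Z$ to its support. Set
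\begin{align}
\gamma=\Delta_1+\Delta_2+2\,.
\end{align}
For a complex function $f$ on $\{\pm1\}^m$, define
\begin{align}
\Gamma(f)=-\log\max_{Q}\frac{|\hat f(Q)|^2}{(k-1)^{|Q|}}\,.
\end{align}

\begin{lemma}\label{lem:core}
If $0<\vartheta\leq\log D/(256\gamma)$ and $\|f-u_\vartheta\|_\infty\leq1/16$, then $\Gamma(f)\leq10\gamma$.
\end{lemma}
\begin{proof}
Let $t=2\vartheta/\log D\leq1/(128\gamma)$. Define $z(s,x)\in\{\pm1\}^m$ by setting $z_i=1$ if and only if $s_i\in x_i$. Let
\begin{align}
U_s=\sum_xu_\vartheta(z(s,x))\kb x\,,\qquad \tilde U_s=\sum_xf(z(s,x))\kb x\,,
\end{align}
and let $U$ and $\tilde U$ be the corresponding operators controlled by $S$. By (\ref{eq:twolevel}), $U_s$ equals $p_s^{it}$ up to a phase.

Let $\tau_{SZJ\hX}$ be the state after mode 3. Given $j$, the system $\hX$ lies in the $d^m$-dimensional space spanned by the $|x\rangle$ with $x_i\subset j_i$ for all $i$. Below, an identity operator on $\hX$ means the identity on this space, in the block labeled by $j$.

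\emph{Step 1: The rotation can be moved to $Z$.}
Let $|\psi_s\rangle_{ZXE}$ purify $\theta^s_{ZX}$, and consider the observable
\begin{align}
O_s=\log\zeta-\log p_s-\log\theta_E^s\,,
\end{align}
whose three terms act on $Z$, $X$, and $E$, respectively. Let $O$ be its measured value on $\psi_s$, with $s$ random. Since $H(E|S)=H(ZX|S)$, we have $\E O=\Delta_1$.

For every $s$, the marginal of $\psi_s$ on $Z$ is $\zeta$. This is where causality is used. It implies that all non-zero Schmidt coefficients of $\zeta^{-1/2}|\psi_s\rangle$ between $Z$ and $XE$ equal $1$. Hence $\langle\psi_s|e^{-O_s}|\psi_s\rangle\leq\Tr(p_s\otimes\theta^s_E)=1$. Since $y\leq e^{y-1}$ for all $y$, we get $\E\max(-O,0)\leq1/e$, and so $\E|O|\leq\gamma$. As $|e^{iy}-1|^2\leq2|y|$,
\begin{align}
\E\,\|e^{-itO_S}\psi_S-\psi_S\|^2\leq2t\gamma\leq1/64\,.
\end{align}
Now $e^{-itO_s}=\zeta^{-it}\otimes p_s^{it}\otimes(\theta_E^s)^{it}$, and $U_s$ commutes with the Kraus operators of mode 3. Tracing out $E$ and applying mode 3, we obtain
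\begin{align}
\tfrac12\big\|U\tau U^\dagger-\zeta^{it}\tau\zeta^{-it}\big\|_1\leq1/8\,. \label{eq:move}
\end{align}

\emph{Step 2: A test that does not use $S$.}
Apply mode 3 to both arguments of $D(\theta^s_{XE}\|p_s\otimes\theta_E^s)$. It maps $p_s$ to a maximally mixed state of rank $(\nu d)^m$. By data processing,
\begin{align}
\Delta_1\geq m\log(\nu d)-H(J\hX|ES)\geq m\log d-H(\hX|JES)=m\log d+H(\hX|ZJS)\,.
\end{align}
The equality holds because the state of $Z\hX E$ is pure given $(s,j)$. Also, $I(S;\hX|ZJ)\leq m\log k-H(S|ZJ\hX)=\Delta_2$. Therefore
\begin{align}
H(\hX|ZJ)\leq-m\log d+\Delta_1+\Delta_2\,. \label{eq:ent}
\end{align}
Define
\begin{align}
\beta=d^m\big(\tau_{ZJ}+\zeta^{-it}\tau_{ZJ}\zeta^{it}\big)\otimes\id_{\hX}\,.
\end{align}
The general inequality $\rho_{RA}\preceq\dim(A)\,\rho_R\otimes\id_A$, applied in each block, gives $\tau_{ZJ\hX}\preceq\beta$. The operator in parentheses has trace $2$. By the non-negativity of relative entropy and (\ref{eq:ent}),
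\begin{align}
\Tr[\tau_{ZJ\hX}(\log\tau_{ZJ\hX}-\log\beta)]\geq-H(\hX|ZJ)-m\log d-\log2\geq1-\gamma\,.
\end{align}
Let $\Pi$ be the projector given by Lemma~\ref{lem:test}, and let $\Pi'=\zeta^{it}\Pi\zeta^{-it}$. By (\ref{eq:move}) and the definition of $\beta$,
\begin{align}
\Tr(\Pi'U\tau U^\dagger)\geq3/4\,,\qquad d^m\,\Tr[\Pi'(\tau_{ZJ}\otimes\id_{\hX})]\leq e^{8\gamma}\,. \label{eq:Pi}
\end{align}
Define $\Upsilon=(16/17)^2\,\tilde U^\dagger\Pi'\tilde U$. Since $\|\tilde U-U\|\leq1/16$, we have $0\preceq\Upsilon\preceq\id$. The triangle inequality for the Hilbert--Schmidt norm of $\Pi'\tilde U\tau^{1/2}$ gives
\begin{align}
\Tr(\Upsilon\tau)\geq\big(\tfrac{16}{17}\big)^2\big(\tfrac{\sqrt3}2-\tfrac1{16}\big)^2\geq\tfrac12\,. \label{eq:pass}
\end{align}

\emph{Step 3: Resampling the parameter.}
Let $\bar\tau$ be obtained from $\tau$ by discarding $S$ and drawing it afresh, uniformly from $j_1\times\cdots\times j_m$. Then $D(\tau\|\bar\tau)=\Delta_2$. In the block labeled by $j$, the operator $\Tr_S(\tilde U\bar\tau\tilde U^\dagger)$ is obtained from $\tau^j_{Z\hX}$ by multiplying its $(x,x')$ entry by
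\begin{align}
M(x,x')=\E_{s}\big[f(z(s,x))\overline{f(z(s,x'))}\big]\,,
\end{align}
with $s$ uniform as above. Each $z_i(s,x)$ has mean zero, because $x_i$ contains half of the points of $j_i$. The coordinates are independent, so
\begin{align}
M=\sum_Q|\hat f(Q)|^2\,M_1^{\otimes Q}\otimes M_0^{\otimes Q^c}\,.
\end{align}
Here $M_0$ is the $d\times d$ all-ones matrix. The entry of $M_1$ for two hyperplanes of $j_i$ is $1$ if they are equal, $-1$ if they are complementary, and $0$ otherwise. Thus $\|M_0\|=d$, $\|M_1\|=2=d/(k-1)$, and $M_0M_1=0$. The terms of the sum have orthogonal supports, and so $\|M\|=d^me^{-\Gamma(f)}$.

Entrywise multiplication by the positive semidefinite matrix $\|M\|\id-M$ is completely positive. Moreover, $\sum_x\langle x|\tau^j_{Z\hX}|x\rangle\otimes\kb x\preceq\tau_Z^j\otimes\id_{\hX}$. Therefore
\begin{align}
\Tr_S(\tilde U\bar\tau\tilde U^\dagger)\preceq d^me^{-\Gamma(f)}\,\tau_{ZJ}\otimes\id_{\hX}\,.
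\end{align}
By (\ref{eq:Pi}), $\Tr(\Upsilon\bar\tau)\leq e^{8\gamma-\Gamma(f)}$. Data processing with the measurement $\{\Upsilon,\id-\Upsilon\}$, together with (\ref{eq:pass}), now gives
\begin{align}
\Delta_2\geq\Tr(\Upsilon\tau)\log\frac1{\Tr(\Upsilon\bar\tau)}-\log2\geq\tfrac12(\Gamma(f)-8\gamma)-\log2\,.
\end{align}
Since $\Delta_2+\log2\leq\gamma$, we conclude that $\Gamma(f)\leq10\gamma$.
\end{proof}

\subsection{Choice of the Angle}
We show that
\begin{align}
\gamma\geq c\,\Phi(m,N)\,. \label{eq:gamma}
\end{align}
First consider $\vartheta=\pi/2$ and $f=u_{\pi/2}=i^mz_1\cdots z_m$, for which $\Gamma(f)=m\log(k-1)$. By Lemma~\ref{lem:core}, either $\gamma>\log D/(128\pi)$ or $10\gamma\geq\log(k-1)$. In both cases, (\ref{eq:sizes}) and $\gamma\geq2$ imply that $\gamma\geq L/1000$.

Now take $\vartheta=L/(2000\gamma)\leq1/2$, which is allowed in Lemma~\ref{lem:core} by (\ref{eq:sizes}). Let $\mu=m\sin^2\vartheta$, so that $m\vartheta^2/2\leq\mu\leq m\vartheta^2$.

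If $\mu<40$, then $\gamma\geq cL\sqrt m$. This implies (\ref{eq:gamma}), since $\Phi(m,N)^3\leq L^3m(1+\log m)\leq2L^3m^{3/2}$.

If $\mu\geq40$, take $f$ and $b$ from Lemma~\ref{lem:cube}, where $\mu/10\leq b\leq\mu/5$. Using $\binom mb\geq(m/b)^b$ and (\ref{eq:sizes}),
\begin{align}
10\gamma\geq\Gamma(f)\geq b\log\frac{m(k-1)}b-\log2\geq\frac\mu{10}\log\frac{\sqrt N}{\vartheta^2}-\log2\,.
\end{align}
Substituting $\mu\geq m\vartheta^2/2$, we find that
\begin{align}
\gamma^3\geq c\,mL^2\big(L+\log(1/\vartheta)\big)\,. \label{eq:boot}
\end{align}
Dropping the non-negative term $\log(1/\vartheta)$ shows that $1/\vartheta=2000\gamma/L\geq c\,m^{1/3}$. As $L\geq1$ and $1/\vartheta\geq2$, it follows that $L+\log(1/\vartheta)\geq c(L+\log m)$. Inserting this in (\ref{eq:boot}) proves (\ref{eq:gamma}).

\subsection{Conclusion of the Proof}
The random set $T$ in Lemma~\ref{lem:loss} satisfies $|T|\leq n$ and $\E|T|=n/3$, so $\Pr(|T|\geq n/6)\geq1/5$. On this event, $\Phi(|T|,N)\geq c\,\Phi(n,N)$. Since $\Delta_1$ and $\Delta_2$ are non-negative, Lemma~\ref{lem:loss} and (\ref{eq:gamma}) give
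\begin{align}
G_n\geq c_3\Phi(n,N)-1\qquad\text{for all }n\geq1\,.
\end{align}
It remains to remove the additive constant. A tensor product of Shannon strategies is a Shannon strategy, so $G_{an}\leq aG_n$ for every positive integer $a$. Fix $a$ with $c_3a^{1/3}\geq2$. Since $\Phi(an,N)\geq a^{1/3}\Phi(n,N)$ and $\Phi(n,N)\geq1$,
\begin{align}
G_n\geq\frac{G_{an}}a\geq\frac{2\Phi(n,N)-1}a\geq\frac{\Phi(n,N)}a\,.
\end{align}
This completes the proof. \qed

\end{document}
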